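# Saddle points as limits of discrete local minimizers in sparse elliptic control problems without Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider box-constrained control problems for a semilinear Poisson equation in a convex $C^{1,1}$ domain of dimension two or three, with an $L^1$ term and no Tikhonov term. States are discretized by linear finite elements and controls by piecewise constant functions, on any prescribed quasi-uniform sequence of meshes. We ask which controls are limits, along subsequences, of strict discrete local minimizers. The cost is perturbed by a term linear in the state, which for tracking problems means perturbing the target. For a residual set of continuous perturbations, the weak* limits are exactly the stationary controls. For almost every perturbation, under any law that varies continuously in total variation under smooth translations, they include every stationary control with a regular switching surface and a nondegenerate second variation, whatever its Morse index. Discrete local minimizers converging to a regular saddle point have radius of optimality $O(h)$, and this order is attained on fitted meshes. Local minimizers of the variational discretization never converge to such a point.

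**Keywords** optimal control · bang-off-bang controls · semilinear elliptic equations · spurious local minimizers · finite elements

**Mathematics Subject Classification (2010)** 35J61 · 49K20 · 49M25

## 1 Introduction

This paper deals with a question left by the convergence analysis of Casas and Mateos [4] for sparse control problems without Tikhonov term. Their Theorem 6 has two parts. Every strict strong local minimizer is a limit of discrete local minimizers. Conversely, a weak* limit of discrete local minimizers is a local minimizer, provided that they are optimal in neighborhoods whose radius does not depend on the mesh size $h$. Checking the discrete optimality conditions does not provide such a radius. What can the limit be without it?

Earlier work goes mainly in the first direction. Error estimates are obtained in [8] for the variational discretization of convex problems, in [6] for bilinear problems, in [11] under weaker growth conditions, and in [10] for the Navier–Stokes equations. These estimates start from a minimizer of the continuous problem. We know of no description of the set of all limits of discrete local minimizers for this class of problems.

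Every such limit is stationary. We prove that, for an arbitrary quasi-uniform sequence of meshes and generic data, every stationary control is a limit along a subsequence; see Theorem 1. A generic set may have measure zero, so this alone does not show that the phenomenon is likely to occur. Our main result, Theorem 2, gives the conclusion for almost all data, under the hypothesis (H) on their law, at all regular nondegenerate stationary controls. Saddle points of any index are included. They exist for open sets of targets, even with a tracking functional and a monotone equation.

We also determine how such limits can be avoided. A radius of larger order than $h$ excludes regular saddle points, while a radius of order $h$ does not. The variational discretization excludes them with no condition on the radius; see Theorems 4 and 5.

Several ingredients are known. Local minimizers created by a lattice are familiar in the calculus of variations [2]. In [5], stationary bang-bang controls satisfying a structural assumption are shown to be local minimizers in the $L^\infty$ sense, and Lemma 6 is an elementary discrete analogue. The quadratic form on the switching surface comes from the no-gap second order theory of [7,14]. Genericity under linear perturbations is studied for bang-bang problems in [9]. The proof of Theorem 2 uses a reduction of Lyapunov–Schmidt type, and averaging arguments in the spirit of the estimates of Wegner [15] and Minami [12] for random operators. Its main difficulty is to control the discrete adjoint state at all scales down to $h^n$, far below the discretization error of the control.

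Section 2 contains the assumptions, and section 3 the analysis of regular stationary controls. The problem is discretized in section 4. Sections 5 and 6 treat generic and random data, respectively. The radius of optimality is studied in section 7, and section 8 gives an example.

## 2 Assumptions and preliminary results

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded convex domain with $C^{1,1}$ boundary $\Gamma$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $(\cdot,\cdot)$ for the product of $L^2(\Omega)$. For $\zeta\in C(\bar\Omega)$ we consider

$$\min_{u\in U_{\rm ad}}J(u)=F(u)+\mu\|u\|_1,\qquad F(u)=\int_\Omega\big(L(x,y_u)+\zeta y_u\big)\,dx,\tag{P$_\zeta$}$$

where $U_{\rm ad}=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\}$ and

$$-\Delta y_u+f(x,y_u)=u\ \text{ in }\Omega,\qquad y_u=0\ \text{ on }\Gamma .$$

If $L=\frac12(y-y_d)^2$, the term with $\zeta$ changes the target to $y_d-\zeta$. The following is assumed throughout.

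(A1) $\mu>0$ and $\alpha<0<\beta$.

(A2) $f$ and $L$ are Carathéodory functions of class $C^2$ in $y$, with $f_y\ge0$, $f(\cdot,0)\in L^\infty(\Omega)$ and $L(\cdot,0)\in L^1(\Omega)$. For $y$ in bounded sets, their first and second derivatives in $y$ are bounded and Lipschitz in $y$, uniformly in $x$.

We usually omit the argument $x$. The adjoint state $\varphi_u\in H^1_0(\Omega)$ solves

$$-\Delta\varphi_u+f_y(y_u)\varphi_u=L_y(y_u)+\zeta .$$

By [4, Section 2], $y_u$ and $\varphi_u$ are bounded in $W^{2,p}(\Omega)$ for each $p<\infty$, uniformly in $u\in U_{\rm ad}$. They converge in $C^1(\bar\Omega)$ when the controls converge weakly* in $L^\infty(\Omega)$ and the functions $\zeta$ converge uniformly.

Define

$$N(s)=\begin{cases}\{\beta\}&s<-\mu,\\ \{0\}&|s|<\mu,\\ \{\alpha\}&s>\mu,\end{cases}\qquad N(-\mu)=[0,\beta],\quad N(\mu)=[\alpha,0].$$

A control $u$ is *stationary* if $u\in N(\varphi_u)$ almost everywhere. Strong local minimizers, that is, those which are optimal among the controls with uniformly close states, are $L^1$-local minimizers. The latter are stationary [4, Theorem 4].

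For bounded $c\ge0$, let $S_c=(-\Delta+c)^{-1}$ with Dirichlet conditions. It maps $L^p(\Omega)$ into $W^{2,p}(\Omega)\subset C^{0,1/2}(\bar\Omega)$ for $2\le p<\infty$. Its Green function is dominated by that of $-\Delta$, so it also maps $L^1(\Omega)$ into $L^p(\Omega)$ for $p<3$. The bounds depend on $c$ only through $\|c\|_\infty$.

For $z=y_v-y_u$, the mean value theorem and the adjoint equation give

$$z=S_{\hat c}(v-u),\qquad F(v)-F(u)=(\varphi_u,v-u)+\frac12\int_\Omega\hat w z^2\,dx. \tag{2.1}$$

Here $\hat c=f_y(\hat y_1)$ and $\hat w=L_{yy}(\hat y_2)-\varphi_uf_{yy}(\hat y_2)$, with $\hat y_1,\hat y_2$ between $y_u$ and $y_v$.

## 3 Regular stationary controls and saddle points

Let $\bar u$ be stationary, with state $\bar y$ and adjoint state $\bar\varphi$. Absorbing the perturbation into $L$, we may assume that it is stationary for $(\mathrm P_0)$. The set $\Sigma=\{|\bar\varphi|=\mu\}$ is compact in $\Omega$. We call $\bar u$ *regular* if $\nabla\bar\varphi\neq0$ on $\Sigma$, and we assume this in the present section.

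Set $(\bar\mu,b)=(\mu,|\alpha|)$ where $\bar\varphi\ge0$ and $(\bar\mu,b)=(-\mu,\beta)$ elsewhere. Define

$$\nu_0=\frac{\mathcal H^{n-1}|_\Sigma}{|\nabla\bar\varphi|},\quad \nu=b\,\nu_0,\quad \bar c=f_y(\bar y),\quad w=L_{yy}(\bar y)-\bar\varphi f_{yy}(\bar y),\quad S=S_{\bar c}.$$

The Green function $g_x$ of $S$ depends continuously on $x$ as an element of $L^2(\Omega)$. Hence

$$\mathcal B:L^2(\nu)\to L^2(\Omega),\qquad \mathcal B\psi=\int_\Sigma g_x\psi(x)\,d\nu(x),$$

is a Hilbert–Schmidt operator, and $\mathcal B^*v=(Sv)|_\Sigma$. The operators

$$K=\mathcal B^*w\mathcal B,\qquad \mathcal A=w\mathcal B\mathcal B^*$$

are of trace class and have the same nonzero eigenvalues. These are real, since $K$ is self-adjoint.

**Definition 1** A regular stationary control is *nondegenerate* if $I+K$ is invertible. Its *index* is the number of negative eigenvalues of $I+K$. It is a *saddle point* if its index is positive.

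The operator $I+K$ represents the second variation of $J$ under displacements of $\Sigma$; see (7.1). In particular, saddle points are not $L^1$-local minimizers.

For a bounded function $\phi$ and $t>0$, let $Z_t(\phi)=\{||\phi|-\mu|\le t\}$. We will often use the implication

$$u\in N(\phi),\quad u'\in N(\phi'),\quad \|\phi'-\phi\|_\infty\le t\quad\Longrightarrow\quad u'=u\ \text{ outside }Z_t(\phi). \tag{3.1}$$

On $\bar\Omega\times\mathbb R$ we define the measures $\Lambda=\nu_0\otimes d\tau$ and $\Lambda_t(\phi)$, the latter by

$$\langle\Lambda_t(\phi),\theta\rangle=\frac1t\int_\Omega\theta\Big(x,\frac{\phi(x)-\bar\mu(x)}t\Big)dx .$$

Their convergence is understood against continuous functions with compact support. Finally, fix an open set $\Omega'$ with $\Sigma\subset\Omega'\Subset\Omega$, and put $\|\phi\|_*=\|\phi\|_\infty+\|\nabla\phi\|_{L^\infty(\Omega')}$.

**Lemma 1** *If $\|\phi-\bar\varphi\|_*$ is small enough, then*

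$$|Z_t(\phi)\cap B(x,r)|\le Ctr^{n-1}\qquad\forall x,\ \forall t,r>0. \tag{3.2}$$

*If $\|\phi_k-\bar\varphi\|_*\to0$, $t_k\to0$ and $\|\tilde\phi_k-\phi_k\|_\infty=o(t_k)$, then $\Lambda_{t_k}(\tilde\phi_k)\to\Lambda$.*

*Proof* Cover $\Sigma$ by finitely many boxes in $\Omega'$ such that in each one, after a rotation, $\partial_n\bar\varphi\ge c_0>0$, $|\bar\varphi-\bar\mu|\le\mu/2$, and $\Sigma$ is a graph over the base. Outside the boxes, $||\phi|-\mu|$ is bounded away from zero. Inside them $\partial_n\phi\ge c_0/2$, so $Z_t(\phi)$ meets vertical segments in sets of length at most $4t/c_0$. This proves (3.2) for small $t$. For the other values of $t$ it is trivial.

For the second claim, the uniform continuity of $\theta$ allows us to take $\tilde\phi_k=\phi_k$. Use a partition of unity and the variable $\tau=(\phi_k-\bar\mu)/t_k$ on each vertical segment. The claim follows because $dx_1\cdots dx_{n-1}/\partial_n\bar\varphi=d\nu_0$ on $\Sigma$. ∎

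**Lemma 2** *Suppose that $t_k\to0$, $\phi_k\to\bar\varphi$ uniformly, $\Lambda_{t_k}(\phi_k)\to\Lambda$, and $(\phi'_k-\phi_k)/t_k\to\psi\in C(\bar\Omega)$ uniformly. Let $u_k\in N(\phi_k)$ and $u_k'\in N(\phi'_k)$. Then $(u_k'-u_k)/t_k$ is bounded in $L^1(\Omega)$ and converges to $-\psi\nu$ weakly\* as measures. Moreover,*

$$t_k^{-2}(\phi_k-\bar\mu,u_k'-u_k)\to\frac12\int_\Sigma\psi^2\,d\nu .$$

*Proof* Let $\tau=(\phi_k-\bar\mu)/t_k$ and let $H$ be the Heaviside function. For large $k$, the difference $u_k'-u_k$ vanishes unless $|\tau|\le\|\psi\|_\infty+1$. It equals

$$\theta(x,\tau)=-b(x)\big[H(\tau+\psi(x))-H(\tau)\big],$$

except where $\tau$ or $\tau+\psi$ is $o(1)$. The sets $\{\tau=0\}$ and $\{\tau=-\psi(x)\}$ are $\Lambda$-null, and $b$ is continuous near $\Sigma$. We can therefore pass to the limit, using $\int\theta\,d\tau=-b\psi$ and $\int\tau\theta\,d\tau=b\psi^2/2$. ∎

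Define

$$Q(y,\varphi)=L_y(y)-L_y(\bar y)-(f_y(y)-\bar c)\varphi .$$

The adjoint equation then reads $\varphi_u=\bar\varphi+S\big(\zeta+Q(y_u,\varphi_u)\big)$.

**Lemma 3** *Let $\varepsilon\to0$ and $u\in N(\phi)$. Suppose that*

$$\|v\|_2+\|\varphi-\bar\varphi\|_\infty=O(\varepsilon),\qquad \|\phi-\bar\varphi-Sv\|_\infty+\|y-y_u\|_\infty=O(\varepsilon^{3/2}).$$

*Then $\|u-\bar u\|_1=O(\varepsilon)$, $\|y-\bar y\|_\infty=O(\varepsilon^{1/2})$ and*

$$\|Q(y,\varphi)+\mathcal Av\|_2=O(\varepsilon^{3/2}). \tag{3.3}$$

*Proof* The first bound follows from (3.1) and (3.2). Then (2.1) gives $\|y-\bar y\|_2=O(\varepsilon)$ and $\|y-\bar y\|_\infty=O(\varepsilon^{1/2})$.

We have $\nabla\bar\varphi\in C^{0,1/2}$ and $\|Sv\|_{C^{0,1/2}}=O(\varepsilon)$. Thus, in the boxes of Lemma 1,

$$\phi(x+se_n)-\bar\mu=s\,\partial_n\bar\varphi(x)+Sv(x)+O(\varepsilon^{3/2})\qquad(x\in\Sigma,\ |s|\le C\varepsilon).$$

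So $u$ switches at $s=-Sv(x)/\partial_n\bar\varphi(x)+O(\varepsilon^{3/2})$, while $\bar u$ switches at $s=0$. Integration along the segments yields

$$\Big|(u-\bar u,\eta)+\int_\Sigma\eta\,Sv\,d\nu\Big|\le C\varepsilon^{3/2}\|\eta\|_{C^{0,1/2}} .$$

Taking $\eta=S\eta'$ with $\|\eta'\|_2\le1$, we get $S(u-\bar u)=-\mathcal B\mathcal B^*v+O(\varepsilon^{3/2})$ in $L^2(\Omega)$. By (A2), both $y-\bar y-S(u-\bar u)$ and $Q(y,\varphi)-w(y-\bar y)$ are $O(\varepsilon^{3/2})$ in $L^2(\Omega)$. This proves (3.3). ∎

**Lemma 4** *The set of $\zeta$ for which $(\mathrm P_\zeta)$ has a nondegenerate saddle point is open in $C(\bar\Omega)$.*

*Proof* Let $\bar u$ be such a point for $(\mathrm P_0)$. For small $\zeta$, put $\varepsilon=2\|(I+\mathcal A)^{-1}\|\,\|\zeta\|_2$, and let $\mathcal R$ be the radial retraction of $L^2(\Omega)$ onto its ball $V$ of radius $\varepsilon$. On $U_{\rm ad}\times V$, with the weak topologies, consider

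$$(u,v)\mapsto N(\bar\varphi+Sv)\times\big\{\mathcal R(I+\mathcal A)^{-1}\big(\zeta+\mathcal Av+Q(y_u,\bar\varphi+Sv)\big)\big\}.$$

The second component is weak-to-strong continuous. The map has closed graph and nonempty convex values, so it has a fixed point by the Kakutani–Fan–Glicksberg theorem. By (3.3), the retraction is inactive at that point. Hence $v=\zeta+Q$, and $u$ is stationary for $(\mathrm P_\zeta)$.

As $\zeta\to0$, its adjoint state tends to $\bar\varphi$ in $C^1(\bar\Omega)$, so it is regular. The associated measures $\nu$ converge weakly*, and the associated functions $w$ and $x\mapsto g_x$ converge uniformly. Therefore the operators $\mathcal A=w\int g_x\otimes g_x\,d\nu$ converge in norm. The invertibility of $I+\mathcal A$ and the existence of an eigenvalue below $-1$ both persist. ∎

## 4 Discretization of the control problem

We use the scheme of [4, Section 4]. Fix a quasi-uniform sequence of triangulations $\mathcal T_h$, with $h=h_i\to0$, of polyhedral domains $\Omega_h\subset\Omega$. Their boundary nodes lie on $\Gamma$, and $\partial\Omega_h$ is within distance $Ch^2$ of $\Gamma$.

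Let $Y_h$ be the space of continuous piecewise linear functions and $U_h$ the space of piecewise constant functions, all vanishing outside $\Omega_h$. For a cell $T$, we denote by $x_T$ its barycenter and by $v_T$ the mean of $v$ over $T$. The function $\pi_hv\in U_h$ takes the values $v_T$.

Let $y_h(u)$, $\varphi_h(u)$ and $S_{c,h}$ be the Galerkin approximations in $Y_h$, the adjoint equation being written with $y_h(u)$. Replacing $y_u$ by $y_h(u)$ in $J$ defines $J_h$ and the problem

$$\min_{u_h\in U_h\cap U_{\rm ad}}J_h(u_h). \tag{P$_{h,\zeta}$}$$

Its local minimizers satisfy $u_h\in N(\pi_h\varphi_h(u_h))$. The identities (2.1) also hold for the discrete objects.

We use the following standard estimates; see [3] and [4, Lemma 3 and the proof of Theorem 9]. They are uniform for $u\in U_{\rm ad}$ and for $c\geq 0$ in bounded subsets of $L^\infty(\Omega)$:

$$\|(S_c-S_{c,h})v\|_2+h^{n/2}\|(S_c-S_{c,h})v\|_\infty\le Ch^2\|v\|_2, \tag{4.1}$$

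$$\|(S_c-S_{c,h})v\|_\infty\le Ch^2|\log h|^2\|v\|_\infty, \tag{4.2}$$

$$\|y_h(u)-y_u\|_\infty+\|\varphi_h(u)-\varphi_u\|_\infty\le Ch^2|\log h|^2. \tag{4.3}$$

**Lemma 5** *(i) $\|S_{c,h}v\|_2\le C\|v\|_1$ for $v\in L^1(\Omega)$. If $v\in U_h$ and $2\le p<3$, then $\|S_{c,h}v\|_p\le C_p\|v\|_1$.*

*(ii) For every $\vartheta\in(0,1)$ there is $p\in(2,3)$ such that*

$$|(S_{c,h}v)_T-(S_{c,h}v)_{T'}|\le C|x_T-x_{T'}|^\vartheta\|v\|_p\qquad\forall T,T'\in\mathcal T_h .$$

*(iii) In the setting of section 3, let $c_h\to\bar c$ uniformly. If $v_h\rightharpoonup v$ in $L^2(\Omega)$, then $S_{c_h,h}v_h\to Sv$ uniformly. If $v_h\to\psi\nu$ weakly\* as measures, then $S_{c_h,h}v_h\to\mathcal B\psi$ in $L^2(\Omega)$.*

*Proof* By (4.1), $S_{c,h}$ is bounded from $L^2$ to $L^\infty$, and duality gives the first bound. For $v\in U_h$, interpolation in (4.1) and an inverse inequality give

$$\|(S_c-S_{c,h})v\|_p\le Ch^{2-n+n/p}\|v\|_1,$$

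which proves (i).

For (ii), choose $p$ with $2-3/p>\vartheta$. Then $W^{2,p}\subset C^{0,\vartheta}$, and interpolation between (4.1) and (4.2) gives $\|(S_c-S_{c,h})v\|_\infty\le Ch^\vartheta\|v\|_p$. It remains to note that $h\le C|x_T-x_{T'}|$ if $T\ne T'$.

Finally, $S_{c_h,h}$ converges in the norm of $\mathcal L(L^2(\Omega),C(\bar\Omega))$ to the compact operator $S$. This and the corresponding statement for the adjoints give (iii). ∎

**Definition 2** A control $u_h\in U_h\cap U_{\rm ad}$ is *optimal with radius* $\rho>0$ if $J_h(u_h)\le J_h(v_h)$ for every $v_h\in U_h\cap U_{\rm ad}$ with $\|y_h(v_h)-y_h(u_h)\|_\infty\le\rho$. It is *pinned* if

$$u_h\in N(\pi_h\varphi_h(u_h))\qquad\text{and}\qquad \gamma(u_h):=\min_{T\in\mathcal T_h}\big||\varphi_h(u_h)_T|-\mu\big|>0 .$$

The hypothesis of the converse in [4, Theorem 6] is optimality with a fixed radius. A pinned control takes only the values $\alpha,0,\beta$. It remains pinned under changes of $\zeta$ that are small in $L^2(\Omega)$.

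**Lemma 6** *A pinned control is a strict local minimizer of $(\mathrm P_{h,\zeta})$. It is optimal with radius $\gamma(u_h)/C$, where $C$ is independent of $h$.*

*Proof* If $u\in N(s)$ and $v\in[\alpha,\beta]$, then $s(v-u)+\mu|v|-\mu|u|\ge||s|-\mu|\,|v-u|$. With $z=y_h(v_h)-y_h(u_h)$, (2.1) and Lemma 5(i) give

$$J_h(v_h)-J_h(u_h)\ge\gamma(u_h)\|v_h-u_h\|_1-C\|z\|_2^2\ge\big(\gamma(u_h)-C'\|z\|_\infty\big)\|v_h-u_h\|_1.\qquad∎$$

## 5 Limits of discrete local minimizers for generic data

No regularity of the stationary controls is assumed in this section.

**Theorem 1** *For every $\zeta$, each weak\* limit of local minimizers of $(\mathrm P_{h,\zeta})$ is stationary. For all $\zeta$ in a residual subset of $C(\bar\Omega)$, every stationary control of $(\mathrm P_\zeta)$ is the weak\* limit, along a subsequence of the meshes, of pinned controls, and hence of strict local minimizers.*

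*Proof* If $u_h\rightharpoonup\bar u$ weakly*, then $\pi_h\varphi_h(u_h)\to\varphi_{\bar u}$ uniformly. The first claim follows because $N$ has closed graph and convex values.

*Part I.* Let $\bar u$ be stationary for $(\mathrm P_0)$, let $O$ be a weak* open neighborhood of $\bar u$ in $U_{\rm ad}$, and let $\eta>0$. We show that for every small $h$ there is $\zeta$ with $\|\zeta\|_\infty<\eta$ such that $(\mathrm P_{h,\zeta})$ has a pinned control in $O$.

The control $\bar u$ is a weak* limit of controls that coincide with it off $\Sigma=\{|\bar\varphi|=\mu\}$ and take on $\Sigma$ only the endpoint values of $N(\bar\varphi)$. By the theorems of Lusin and Weierstrass, we may assume that the lower endpoint is taken where $\omega>0$ and the upper one where $\omega<0$. Here $\omega\in C_c^\infty(\Omega)$ agrees near $\Sigma$ with a nonzero polynomial.

Put $\phi=\bar\varphi+\delta\omega$. For all but countably many $\delta>0$, the set $\{|\phi|=\mu\}$ is null. As $\delta\to0$, the control $u=N(\phi)$ converges almost everywhere to the control associated with $\omega$. Choosing first $\omega$ and then $\delta$, we achieve $u\in O$ and

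$$\|-\Delta\phi+f_y(y_u)\phi-L_y(y_u)\|_\infty<\eta ,$$

since this expression vanishes for $(\bar\varphi,\bar y)$.

Let $\phi_h=\kappa_hS_{0,h}(-\Delta\phi)$, with $\kappa_h\to1$ chosen so that no cell mean of $\phi_h$ equals $\pm\mu$. Then $u_h=N(\pi_h\phi_h)$ converges to $u$ in $L^1(\Omega)$. For

$$\zeta=-\kappa_h\Delta\phi+f_y(y_h(u_h))\phi_h-L_y(y_h(u_h)),$$

the discrete adjoint state of $u_h$ is $\phi_h$, so $u_h$ is pinned. For small $h$ we have $u_h\in O$ and $\|\zeta\|_\infty<\eta$. We finally replace $\zeta$ by a continuous function that is close to it in $L^2(\Omega)$ and obeys the same bound.

*Part II.* Let $O$ run through a countable base of the weak* topology of $U_{\rm ad}$. The sets

$$W_{O,k}=\{\zeta\in C(\bar\Omega):(\mathrm P_{h_i,\zeta})\text{ has a pinned control in }O\text{ for some }i\ge k\} \tag{5.1}$$

are open, so the union of their boundaries is meager. Take $\zeta$ outside this union, and let $\bar u$ be stationary for $(\mathrm P_\zeta)$. If $\bar u\in O$, Part I applied to $L+\zeta y$ gives $\zeta\in\overline{W_{O,k}}$ for every $k$. Hence $\zeta\in W_{O,k}$ for all $k$ and all $O\ni\bar u$, which is the assertion. ∎

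## 6 Limits of discrete local minimizers for almost all data

Let $\mathbb P$ be a Borel probability measure on $C(\bar\Omega)$ with the following property.

(H) There is $m\in\mathbb N$ such that the total variation distance between $\mathbb P$ and its translate by $\zeta'$ tends to zero as $\|\zeta'\|_{C^m(\bar\Omega)}\to0$.

By the Cameron–Martin formula [1], this holds for every Gaussian measure whose Cameron–Martin space contains $C^m(\bar\Omega)$. Matérn fields of any smoothness are examples. These measures give positive mass to all nonempty open sets.

**Theorem 2** *Assume (H). For $\mathbb P$-almost every $\zeta$, every regular nondegenerate stationary control of $(\mathrm P_\zeta)$, whatever its index, is the limit in $L^1(\Omega)$, along a subsequence of the meshes, of pinned controls, and hence of strict local minimizers of $(\mathrm P_{h,\zeta})$.*

We deduce this from a statement about one mesh at a time. Set

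$$\varepsilon=h^{1/3},\qquad t_0=h^{5/12},\qquad \ell=h^{1/(100+4m)} .$$

Fix $\chi\in C_c^\infty((-2,2)^n)$ with $\chi\ge0$, $\sum_{k\in\mathbb Z^n}\chi(x-k)=1$ and $\sum_k k\chi(x-k)=x$. A symmetric mollification of the tensor product hat function has these properties. For the points $a\in\ell\mathbb Z^n$ with $a+[-2\ell,2\ell]^n\subset\Omega$, put $\chi_a=\chi((\cdot-a)/\ell)$.

Let $E$ be the span of all the functions $\chi_a$ and $\Delta\chi_a$, and let $E(r)$ be its closed $L^2$ ball of radius $r$. Scaling on each lattice cube gives

$$\dim E\le C\ell^{-n},\qquad \|\zeta\|_{C^m(\bar\Omega)}\le C\ell^{-m-n/2}\|\zeta\|_2\quad\forall\zeta\in E. \tag{6.1}$$

**Theorem 3** *Let $\bar u$ be a regular nondegenerate stationary control of $(\mathrm P_0)$. There is $C>0$ with the following property. Let $p_h$ be the fraction of the volume of $E((1+\ell^n)\varepsilon)$ occupied by those $\zeta$ for which $(\mathrm P_{h,\zeta})$ has a pinned control with $\|u_h-\bar u\|_1\le C\varepsilon$. Then $\liminf_{h\to0}p_h>0$.*

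We will parametrize discrete stationary controls by a new variable $\xi\in E$. Most values of $\xi$ give pinned controls, and the map $\xi\mapsto\zeta$ almost preserves volume on each of its affine pieces. The remaining task is to bound the overlap of the images of these pieces. Below, $h$ is always small enough and $S_h=S_{\bar c,h}$.

The operator $\Pi v=\ell^{-n}\sum_a(v,\chi_a)\chi_a$ is symmetric and is a contraction in every $L^p(\Omega)$. Poincaré's inequality, on lattice cubes and on a boundary strip, gives $\|(I-\Pi)z\|_2\le C\ell\|\nabla z\|_2$ for $z\in H_0^1(\Omega)$. By duality, $\|S(I-\Pi)v\|_{H^1}\le C\ell\|v\|_2$. Agmon's inequality $\|z\|^2_\infty\le C\|z\|_{H^1}\|z\|_{H^2}$ and (4.1) now yield

$$\|S_h(I-\Pi)v\|_\infty\le C\ell^{1/2}\|v\|_2 . \tag{6.2}$$

Define

$$\Theta=I-\Pi\mathcal A(I+\mathcal A)^{-1}=\big(I+(I-\Pi)\mathcal A\big)(I+\mathcal A)^{-1}.$$

Since $\Pi\to I$ strongly, $\Pi\mathcal A\to\mathcal A$ in trace norm. Thus $\Theta$ and $\Theta^{-1}$ are uniformly bounded, and $\Theta E=E$. The range of $I-\Theta$ lies in $E$, so the continuity of the Fredholm determinant in trace norm [13] gives

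$$\det(\Theta|_E)\to\det(I+\mathcal A)^{-1}\ne0 .$$

Let $D_j=\Theta E((1+j\ell^n)\varepsilon)$ for $j=0,1,2$. Let $\lambda$ be the Lebesgue measure on $E$, normalized by $\lambda(D_0)=1$. By (6.1) and the last limit,

$$\lambda(D_2)+\lambda\big(E((1+\ell^n)\varepsilon)\big)\le C. \tag{6.3}$$

For $\xi\in D_2$ we consider the following system for $(u,\varphi)\in U_h\times Y_h$:

$$u\in N(\pi_h\varphi),\qquad \varphi=S_h\big[L_y(\bar y)+\xi+(I-\Pi)Q\big],\qquad Q=Q(y_h(u),\varphi). \tag{6.4}$$

If it holds, then $u$ satisfies the first order condition of $(\mathrm P_{h,\zeta})$, with adjoint state $\varphi$, for

$$\zeta=\zeta(\xi):=\xi-\Pi Q\in E. \tag{6.5}$$

**Lemma 7** *System (6.4) has a solution $(u(\xi),\varphi(\xi))$ that is Borel measurable in $\xi\in D_2$ and satisfies*

$$\|u-\bar u\|_1+\|\varphi-\bar\varphi\|_\infty\le C\varepsilon,\quad \|y_h(u)-\bar y\|_\infty\le C\varepsilon^{1/2},\quad \|\zeta(\xi)-\Theta^{-1}\xi\|_2\le C\varepsilon^{3/2}. \tag{6.6}$$

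*Write $Z_t(\xi)=Z_t(\pi_h\varphi(\xi))$ and $\Lambda_t(\xi)=\Lambda_t(\pi_h\varphi(\xi))$. Then*

$$|Z_t(\xi)\cap B(x,r)|\le Ctr^{n-1}\qquad\text{for }t\ge h^{1/2},\ r>0. \tag{6.7}$$

*Moreover, $\Lambda_t(\xi)\to\Lambda$ uniformly in $\xi$ when $t\to0$ and $t/h^{1/2}\to\infty$.*

*Proof* Consider the nonempty compact convex set of pairs with $u$ admissible, $\|\varphi-\bar\varphi\|_\infty\le C_1\varepsilon$ and $\|u-\bar u\|_1\le C_2\varepsilon$. On this set $\|Q\|_2\le CC_2\varepsilon$. By (6.2), the right-hand side of the equation for $\varphi$ lies within $C\varepsilon+CC_2\ell^{1/2}\varepsilon$ of $\bar\varphi$. By (3.1) and (3.2), the elements of $N(\pi_h\varphi)$ lie within $CC_1\varepsilon$ of $\bar u$ in $L^1(\Omega)$. Choosing first $C_1$ and then $C_2$, we can apply Kakutani's theorem. The lexicographically smallest fixed point is a Borel function of $\xi$.

Put $v=\xi+(I-\Pi)Q=\zeta+Q$. By (4.1),

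$$\pi_h\varphi=\bar\varphi+Sv+O(h^{1/2})\quad\text{uniformly},\qquad h^{1/2}=\varepsilon^{3/2}.$$

Lemma 3 therefore applies. Up to errors $O(\varepsilon^{3/2})$, it gives $\xi=(I+(I-\Pi)\mathcal A)v$ and $\zeta=(I+\mathcal A)v$. This proves (6.6).

Mollifying $Sv$ at scale $\varepsilon$, we obtain a function $\phi$ with $\|\phi-\bar\varphi\|_*\le C\varepsilon^{1/2}$ and $\|\pi_h\varphi-\phi\|_\infty\le Ch^{1/2}$. The remaining claims follow from Lemma 1. ∎

We now go below the scale $h^{1/2}$. Define

$$G_t=\{\xi\in D_1:\ |Z_s(\xi)|\le\ell^{-1/4}s\quad\forall s\ge t\}.$$

For $\psi=\sum_a\beta_a\chi_a$, put $M\psi=-\Delta\psi+\Pi(\bar c\psi)\in E$. If $|\beta_a|\le Ct_0$ for all $a$, then $\|M\psi\|_2\le C\ell^{-2}t_0=o(\ell^n\varepsilon)$. Consequently,

$$D_j+M\psi\subset D_{j+1},\qquad j=0,1. \tag{6.8}$$

**Lemma 8** *Let $\xi\in G_t$, $s\ge t$, $|\beta_a|\le s$ for all $a$, and $\xi'=\xi+M\psi\in D_2$. Then $r=\varphi(\xi')-\varphi(\xi)-\psi$ satisfies*

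$$\|r\|_\infty\le C\ell^{1/4}s,\qquad |r_T-r_{T'}|\le C\ell^{-1/2}|x_T-x_{T'}|\,s .$$

*Proof* Let $\delta$ denote differences between the values at $\xi'$ and at $\xi$. From (6.4),

$$r=(S_h-S)(-\Delta+\bar c)\psi+S_h(I-\Pi)(\delta Q-\bar c\psi).$$

By (4.2), the first term is bounded by $hs$. Let $\sigma=\max\{s,\|\delta\varphi\|_\infty\}$. By (3.1) and the definition of $G_t$, we have $\|\delta u\|_1\le C\ell^{-1/4}\sigma$. Lemma 5(i) then gives

$$\|\delta Q-\bar c\psi\|_p\le C_p\ell^{-1/4}\sigma,\qquad 2\le p<3 .$$

From (6.2) we get $\|r\|_\infty\le C\ell^{1/4}\sigma$. Since $\|\psi\|_\infty\le s$, this implies $\sigma\le2s$ and the first estimate.

For the second, apply Lemma 5(ii) with the fixed exponent $\vartheta$ determined by $h^{\vartheta-1}=\ell^{-1/4}$, and use $h\le C|x_T-x_{T'}|$ for $T\neq T'$. ∎

Let $P_t(\xi)$ be the sum of $|T||T'|$ over the pairs of distinct cells in $Z_t(\xi)$ with $|x_T-x_{T'}|\le10\ell$. By *dyadic* we mean an integer power of $2$.

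**Lemma 9** *For $0<t\le t_0$,*

$$\int_{G_t}|Z_t|\,d\lambda\le Ct,\qquad \int_{G_t}P_t\,d\lambda\le Ct^2\ell|\log h|. \tag{6.9}$$

*The set*

$$G=\{\xi\in D_0:\ |Z_s(\xi)|\le\ell^{-1/5}s\ \text{ for all dyadic }s\ge h^4\}$$

*satisfies $\lambda(G)\to1$. For $\xi\in G$, the control $u(\xi)$ is pinned for $(\mathrm P_{h,\zeta(\xi)})$.*

*Proof* Only cells close to $\Sigma$ can lie in $Z_t(\xi)$. For such a cell, let $A_T=\{\xi\in G_t:T\subset Z_t(\xi)\}$. Given another cell $T'$ with $d=|x_{T'}-x_T|\le10\ell$, put $e=(x_{T'}-x_T)/d$. Summing over $|a-x_T|\le20\ell$, define

$$\psi_1=\sum_a\chi_a,\qquad \psi_2=\sum_a\frac{e\cdot(a-x_T)}{\ell}\,\chi_a .$$

For $\psi=s_1\psi_1+s_2\psi_2$ we have $\psi_T=s_1$ and $\psi_{T'}-\psi_T=s_2d/\ell$.

If two points of $A_T$ differ by $s_1M\psi_1$, Lemma 8 gives $|s_1|\le3t$. If two points of $A_T\cap A_{T'}$ differ by $M\psi$, and $s=|s_1|+|s_2|\ge t$, it gives

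$$|s_1|\le2t+C\ell^{1/4}s,\qquad |s_2|\le4t\ell/d+C\ell^{1/2}s .$$

Hence $s\le Ct\ell/d$. It follows that, for every $\xi$, the set

$$\{(s_1,s_2):\xi+s_1M\psi_1+s_2M\psi_2\in A_T\cap A_{T'}\}$$

has diameter at most $Ct\ell/d$, and its sections at fixed $s_2$ have length at most $3t$. Its area is therefore at most $Ct^2\ell/d$.

We average over translations with $|s_i|\le t_0$. If such a translate of $\xi$ lies in $A_T$, then $\xi\in D_2$ and $T\subset Z_{Ct_0}(\xi)$, by (6.8) and Lemma 8. Translation invariance and Fubini's theorem give

$$\lambda(A_T)\le\frac{Ct}{t_0}\,\lambda\{\xi\in D_2:T\subset Z_{Ct_0}(\xi)\},$$

$$\lambda(A_T\cap A_{T'})\le\frac{Ct^2\ell}{t_0^2\,d}\,\lambda\{\xi\in D_2:T\cup T'\subset Z_{Ct_0}(\xi)\}.$$

By (6.7), $|Z_{Ct_0}(\xi)|\le Ct_0$. The same estimate on dyadic shells around $x_T$ gives

$$\sum_{T'\subset Z_{Ct_0}(\xi),\ T'\ne T}\frac{|T'|}{|x_T-x_{T'}|}\le Ct_0|\log h| .$$

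Multiply the two bounds for $\lambda$ by $|T|$ and by $|T||T'|$, respectively. Summing and using (6.3), we obtain (6.9).

Let $\xi\in D_0\setminus G$, and let $s$ be the largest dyadic number at which the inequality defining $G$ fails. Then $s<h^{1/2}$ by (6.7). For all $s'\ge s$ we have $|Z_{s'}(\xi)|\le2\ell^{-1/5}s'$, so $\xi\in G_s$. By (6.9) and Markov's inequality, each value of $s$ accounts for a set of measure at most $C\ell^{1/5}$. Thus

$$\lambda(D_0\setminus G)\le C\ell^{1/5}|\log h|\to0 .$$

Finally, for $\xi\in G$ we have $|Z_{h^4}(\xi)|\le2\ell^{-1/5}h^4$. This is less than the volume of any cell, so $Z_{h^4}(\xi)$ contains no cell and $u(\xi)$ is pinned. ∎

The next lemma extends the last assertion of Lemma 7 to all scales much larger than $h^n$, for most $\xi$.

**Lemma 10** *Let $R_h\to\infty$. There are Borel sets $G'\subset G$ with $\lambda(G')\to1$ such that $\Lambda_{t_h}(\xi_h)\to\Lambda$ whenever $\xi_h\in G'$, $t_h$ is dyadic, $t_h\ge R_hh^n$ and $t_h\to0$.*

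*Proof* Let $\theta$ be Lipschitz with compact support, and put $\theta_0(x,\tau)=\theta(x,\tau)-\frac12\theta(x,\tau/2)$. Then

$$\langle\Lambda_t-\Lambda_{2t},\theta\rangle=\langle\Lambda_t,\theta_0\rangle,\qquad \int_{\mathbb R}\theta_0(x,\tau)\,d\tau=0 .$$

We claim that

$$\int_G|\langle\Lambda_t(\xi),\theta_0\rangle|\,d\lambda\le C_\theta\big(\ell^{1/20}+(h^n/t)^{1/2}\big)\qquad\text{for }h^n\le t\le\ell t_0. \tag{6.10}$$

Put $s=\ell^{-1/20}t$. Let $\psi=\sum\beta_a\chi_a$, where the $\beta_a$ are independent random variables with density $s^{-1}(1-|\cdot|/s)_+$. For $\xi\in D_1$ define

$$X_T=\int_T\theta_0\Big(x,\frac{\varphi(\xi)_T+\psi_T-\bar\mu}{t}\Big)dx,\qquad X=\frac1t\sum_TX_T .$$

Only the cells of $Z_{3s}(\xi)$ contribute to this sum.

Suppose that $\xi'=\xi+M\psi\in G$. Then $\xi\in D_1$ by (6.8). Lemma 8, with base point $\xi'$, gives $\|\varphi(\xi')-\varphi(\xi)-\psi\|_\infty\le C\ell^{1/4}s$. In particular, $Z_\sigma(\xi)\subset Z_{\sigma+2s}(\xi')$ for every $\sigma>0$, so $\xi\in G_{3s}$. Since $\theta_0$ is Lipschitz, we also obtain

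$$|\langle\Lambda_t(\xi'),\theta_0\rangle-X|\le C\ell^{1/4}st^{-2}|Z_{3s}(\xi)| .$$

By translation invariance and (6.9), the left-hand side of (6.10) is at most

$$\int_{G_{3s}}\mathbb E|X|\,d\lambda+C\ell^{3/20}.$$

For a contributing cell, $\psi_T$ is a convex combination of boundedly many of the $\beta_a$. Its density is therefore bounded by $C/s$ and has Lipschitz constant at most $C/s^2$. Since $\theta_0$ has zero mean in $\tau$,

$$|\mathbb EX_T|\le C|T|\,t^2/s^2,\qquad \mathbb EX_T^2\le C|T|^2\,t/s .$$

The variables $X_T$ and $X_{T'}$ are independent if $|x_T-x_{T'}|>10\ell$. Hence

$$|\mathbb EX|\le\frac{Ct}{s^2}|Z_{3s}(\xi)|,\qquad \operatorname{Var}X\le\frac{Ch^n}{ts}|Z_{3s}(\xi)|+\frac{C}{t^2}P_{3s}(\xi).$$

By (6.9), the integrals of these two quantities over $G_{3s}$ are at most $C\ell^{1/20}$ and $C(h^n/t+\ell^{9/10}|\log h|)$. The Cauchy–Schwarz inequality and (6.3) prove (6.10).

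Summing over the dyadic $t\in[R_hh^n,\ell t_0]$, we get

$$\int_G\sum_t|\langle\Lambda_t(\xi)-\Lambda_{2t}(\xi),\theta\rangle|\,d\lambda\le C_\theta\big(\ell^{1/20}|\log h|+R_h^{-1/2}\big)\to0 .$$

The scales above $\ell t_0$ are covered by Lemma 7, because $\ell t_0/h^{1/2}\to\infty$. Telescoping and Markov's inequality give the assertion for one test function. A diagonal argument over a countable dense family of test functions, including cutoffs, completes the proof. ∎

*Proof of Theorem 3* Let $R_h\to\infty$ with $R_hh^n\to0$, and take $G'$ from Lemma 10.

*Part I.* We claim that, for small $h$,

$$\xi,\xi'\in G',\quad\zeta(\xi)=\zeta(\xi')\quad\Longrightarrow\quad\|\varphi(\xi')-\varphi(\xi)\|_\infty\le R_hh^n. \tag{6.11}$$

Suppose that this fails along a subsequence. With $\delta$ denoting differences as before, choose $t$ dyadic with $t/2<\|\delta\varphi\|_\infty\le t$. Then $R_hh^n\le t\le C\varepsilon$, so $\Lambda_t(\xi)\to\Lambda$. In particular, $|Z_t(\xi)|\le Ct$. By (3.1) and Lemma 5(i),

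$$\|\delta u\|_1+\|\delta y_h\|_2\le Ct .$$

We may assume that $\delta y_h/t\rightharpoonup z$ in $L^2(\Omega)$.

Since the two values of $\zeta$ coincide, $\delta\varphi=S_h\delta Q$. By (6.6) and (A2), $\delta Q=w\,\delta y_h+o(t)$ in $L^2(\Omega)$. Lemma 5(iii) shows that $\delta\varphi/t$ converges uniformly to $\psi=S(wz)$, and $\|\psi\|_\infty\ge1/2$.

On the other hand, Lemma 2 gives $\delta u/t\to-\psi\nu$. By Lemma 5(iii),

$$z=-\mathcal B\psi=-\mathcal B\mathcal B^*(wz).$$

Thus $(I+\mathcal A)(wz)=0$. Nondegeneracy gives $wz=0$, so $\psi=0$, a contradiction.

*Part II.* By Lemma 10, for $\xi\in G'$ and small $h$, the set $Z_{R_hh^n}(\xi)$ contains at most $C_0R_h$ cells. The constant $C_0$ does not depend on the sequence $R_h$. If $\xi'\in G'$ and $\zeta(\xi')=\zeta(\xi)$, then (6.11) and (3.1) show that $u(\xi')$ differs from $u(\xi)$ only on these cells. On each of them it takes one of three values.

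The pair $(u,\zeta)$ determines $\xi$, through

$$\xi=\Psi_u(\zeta):=\zeta+\Pi Q(y_h(u),\varphi_h(u)),$$

where $\varphi_h(u)$ is computed with the perturbation $\zeta$. Therefore the map $\xi\mapsto\zeta(\xi)$ is at most $3^{C_0R_h}$-to-one on $G'$.

*Part III.* Split $G'$ into the finitely many Borel sets $G'_u$ on which $u(\xi)=u$. The map $\Psi_u$ is affine, with linear part

$$I-\Pi(c-\bar c)S_{c,h},\qquad c=f_y(y_h(u)).$$

By (6.6), this operator is within $C\varepsilon^{1/2}$ of the identity. It is invertible, and the modulus of its determinant on $E$ is at most $(1+C\varepsilon^{1/2})^{\dim E}\le2$. Hence $\lambda(\zeta(G'_u))\ge\frac12\lambda(G'_u)$. Summing over $u$ and using Part II, we find

$$\lambda(\zeta(G'))\ge\tfrac14\,3^{-C_0R_h}.$$

By (6.6), $\zeta(G')\subset E((1+\ell^n)\varepsilon)$, because $\varepsilon^{1/2}=o(\ell^n)$. By Lemma 9, every element of $\zeta(G')$ has a pinned control of the required kind. Now (6.3) gives

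$$\liminf_{h\to0}\,3^{C_0R_h}p_h>0 .$$

The argument applies to every subsequence of meshes. If $p_h\to0$ along one of them, we could let $R_h\to\infty$ so slowly that $3^{C_0R_h}p_h\to0$. This is a contradiction. ∎

*Proof of Theorem 2* Let $O$ run through a countable base of the $L^1$ topology of $U_{\rm ad}$, and define $W=W_{O,k}$ by (5.1). Approximating $1_W$ in $L^1(\mathbb P)$ by Lipschitz functions with values in $[0,1]$, we deduce from (H) that

$$\int|1_W(\zeta+\zeta')-1_W(\zeta)|\,d\mathbb P(\zeta)\to0\qquad\text{as }\|\zeta'\|_{C^m(\bar\Omega)}\to0 .$$

Let $q_h(\zeta)$ be the average of $1_W(\zeta+\zeta')$ over $\zeta'\in E((1+\ell^n)\varepsilon)$. This ball does not depend on $\zeta$, and by (6.1) it shrinks to zero in $C^m(\bar\Omega)$. Hence $\int_{W^c}q_h\,d\mathbb P\to0$. By Fatou's lemma, $\liminf q_h=0$ on $W^c$, outside a null set.

If $(\mathrm P_\zeta)$ has a regular nondegenerate stationary control in $O$, then Theorem 3, applied to $L+\zeta y$, gives $\liminf q_h(\zeta)>0$. So $\zeta$ belongs either to $W_{O,k}$ or to that null set. Removing the countably many null sets associated with the pairs $(O,k)$ proves the theorem. ∎

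*Remark 1* Theorems 1 and 2 concern subsequences. We do not claim that every fine mesh has a local minimizer near each saddle point, nor that a particular algorithm will find it.

## 7 The radius of optimality and the variational discretization

In the variational discretization, $J_h$ is minimized over all of $U_{\rm ad}$. Its local minimizers satisfy $u_h\in N(\varphi_h(u_h))$. The results of this section hold for every $\zeta$.

**Theorem 4** *Let $\bar u$ be a regular saddle point, possibly degenerate.*

*(i) If $u_h$ is optimal for $(\mathrm P_{h,\zeta})$ with radius $\rho_h$ and $u_h\rightharpoonup\bar u$ weakly\*, then $\rho_h=O(h)$.*

*(ii) $\bar u$ is not a weak\* limit of $L^1$-local minimizers of the variational discretization.*

*(iii) $\bar u$ is not an $L^1$-local minimizer of $(\mathrm P_\zeta)$.*

*Proof* By density, there is $\psi\in C_c^\infty(\Omega)$ with $((I+K)\psi,\psi)_{L^2(\nu)}<0$. If $u_h\rightharpoonup\bar u$ weakly*, then $\varphi_{u_h}\to\bar\varphi$ in $C^1(\bar\Omega)$. By (4.3) and an inverse inequality, the functions $\varphi_h=\varphi_h(u_h)$ are uniformly Lipschitz and $\|\varphi_h-\bar\varphi\|_*\to0$.

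Suppose that (i) fails. Along a subsequence, choose $t=t_h\to0$ with $h=o(t)$ and $t=o(\rho_h)$. Take $v_h\in U_h$ with $v_h\in N(\pi_h(\varphi_h+t\psi))$. Lemma 1 gives $\Lambda_t(\pi_h\varphi_h)\to\Lambda$, so Lemma 2 applies. By Lemma 5(iii), the difference $z_h=y_h(v_h)-y_h(u_h)$ satisfies $z_h/t\to-\mathcal B\psi$ in $L^2(\Omega)$.

Where $v_h\ne u_h$, we have $\mu|v_h|-\mu|u_h|=-\bar\mu(v_h-u_h)$. Thus (2.1) yields

$$\begin{aligned}J_h(v_h)-J_h(u_h)&=(\pi_h\varphi_h-\bar\mu,v_h-u_h)+\frac12\int_\Omega\hat wz_h^2\,dx\\&=\frac{t^2}2\big((I+K)\psi,\psi\big)_{L^2(\nu)}+o(t^2)<0 .\end{aligned}\tag{7.1}$$

The function $v_h-u_h$ is bounded and supported in $Z_{Ct}(\varphi_h)$. The Green function of $S_{\hat c}$ is at most $C|x-x'|^{3/2-n}$. Using (3.2) on dyadic shells, and then (4.2), we obtain $\|z_h\|_\infty\le Ct<\rho_h$. This contradicts the optimality of $u_h$.

For (ii), omit $\pi_h$. The condition $h=o(t)$ is then unnecessary, and $\|v_h-u_h\|_1\le Ct$. We can therefore choose $t_h\to0$ so small that $v_h$ belongs to the neighborhood in which $u_h$ is optimal, and (7.1) is again a contradiction. For (iii), repeat the computation with $\bar u$, $\bar\varphi$ and $J$. ∎

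A mesh is *fitted* to $\bar u$ if no cell has vertices in two different sets among $\{\bar\varphi<-\mu\}$, $\{|\bar\varphi|<\mu\}$ and $\{\bar\varphi>\mu\}$.

**Theorem 5** *Let $\bar u$ be any regular stationary control, and assume that the meshes are fitted to it. There is $c_0>0$ such that, for every small $h$, problem $(\mathrm P_{h,\zeta})$ has a strict local minimizer $u_h$ that is optimal with radius $c_0h$. Moreover, $\|u_h-\bar u\|_1=o(h)$.*

*Proof* Let $\phi_h$ be the nodal interpolant of $\bar\varphi$, so that $\|\phi_h-\bar\varphi\|_\infty=o(h)$. On a cell near $\Sigma$, the affine function $\phi_h-\bar\mu$ does not change sign, and its gradient is bounded away from zero. Consequently, $||(\phi_h)_T|-\mu|\ge c_1h$ for all cells, with $c_1>0$.

The control $u_h=N(\pi_h\phi_h)$ equals $N(\phi_h)$ almost everywhere. By (3.1) and (3.2), $\|u_h-\bar u\|_1=o(h)$. By (2.1), the adjoint equation and (4.3), $\|\varphi_h(u_h)-\phi_h\|_\infty=o(h)$. Hence $u_h$ is pinned, with $\gamma(u_h)\ge c_1h/2$, and Lemma 6 applies. ∎

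## 8 An example

Let $\Omega$ be the unit disc, and set

$$\bar\varphi(x)=2\mu(|x|^2-1),\qquad \bar u=\beta\,1_{\{|x|^2<1/2\}},\qquad \bar y=S_0\bar u .$$

For $\kappa>0$ take

$$f(x,y)=\frac{1-e^{-\kappa(y-\bar y(x))}}{\kappa},\qquad L(x,y)=\frac12(y-y_d(x))^2,\qquad y_d=\bar y+\Delta\bar\varphi-\bar\varphi .$$

Assumption (A2) holds, with $f(\bar y)=0$, $f_y(\bar y)=1$ and $f_{yy}(\bar y)=-\kappa$. Thus $\bar u$ is a regular stationary control of $(\mathrm P_0)$, and $w=1-\kappa|\bar\varphi|$.

The operator $\mathcal B$ is injective and does not depend on $\kappa$, and

$$I+K=(I+\mathcal B^*\mathcal B)-\kappa\,\mathcal B^*|\bar\varphi|\mathcal B .$$

The operator $\mathcal B^*|\bar\varphi|\mathcal B$ is compact, positive and injective. Hence there are numbers $0<\kappa_1\le\kappa_2\le\dots\to\infty$ such that $\bar u$ is nondegenerate for $\kappa\notin\{\kappa_j\}$, with index $\#\{j:\kappa_j<\kappa\}$. The index can be made arbitrarily large.

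Fix such a value $\kappa>\kappa_1$. By Lemma 4, all targets near $y_d$ in $C(\bar\Omega)$ have a nondegenerate saddle point. By Theorem 2, on any prescribed sequence of meshes as in section 4, and for almost all of these targets, a subsequence of strict discrete local minimizers converges to a control that is not an $L^1$-local minimizer.

For $y_d$ itself, take quasi-uniform meshes built on concentric circles, one of which is $\Sigma$. They are fitted to $\bar u$, so Theorem 5 shows that the order $h$ in Theorem 4(i) cannot be improved.
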